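\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Wsvm}{W_{\mathrm{SVM}}}
\newcommand{\Wmni}{W_{\mathrm{MNI}}}
\DeclareMathOperator{\tr}{tr}

\title{Benign Overfitting in Multiclass Classification:\\ A Short Road to Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Muthukumar and Thrampoulidis showed that a sign condition on the inverse Gram matrix makes the multiclass support vector machine (SVM) interpolate simplex-encoded labels, and that this condition holds for high-dimensional Gaussian data. We give short, self-contained proofs. First, the deterministic theorem follows from one identity, with no dual program. Second, the Gaussian mixture theorem follows by comparing the Gram matrix with its expectation and using a rotational symmetry. This replaces a long recursion over the classes and requires less overparameterization. The same comparison yields the generalization bounds. The printed versions of these two theorems each omit a hypothesis. We give counterexamples and prove the corrected statements.
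\end{abstract}

\section{Introduction}

On separable data, gradient descent with the cross-entropy loss converges in direction to the multiclass SVM \cite{SHN}. With the square loss, it leads to the minimum-norm interpolating (MNI) classifier. The main theorem of Wang, Muthukumar and Thrampoulidis \cite[Theorem~1]{WMT} gives a deterministic condition under which the two make the same predictions. They verify it for the Gaussian mixture model (GMM) and the multinomial logistic model (MLM), and then bound the common test error.

Their deterministic proof reparameterizes the SVM dual, introduces $k$ auxiliary one-vs-all programs with their duals, and compares optimal values. Their GMM proof adds the class means one at a time and tracks five families of quadratic forms through $k$ Woodbury updates. This paper shows that none of these steps is needed.

\subsection{Our Contributions}

Our Theorems 1--5 correspond to the theorems with the same numbers in \cite{WMT}.

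\begin{itemize}
\item We prove the deterministic equivalence (Theorem~\ref{thm:det}) by expanding one squared norm.
\item We prove the GMM equivalence (Theorem~\ref{thm:gmm}) by treating all classes at once. Write $p$ for the dimension, $n$ for the sample size and $\mu$ for the size of the means. The required order of $p$ drops from $k^3n\log(kn)+k^{3/2}n^{3/2}\mu$ to $k^2n+kn\log n+n\mu\sqrt{\log n}$.
\item The same two elementary lemmas give the error bounds for the GMM and the MLM (Theorems~\ref{thm:gmmerr} and~\ref{thm:mlmerr}), again without recursion.
\end{itemize}

We depart from the printed statements in the following places. Theorem~1 of \cite{WMT} is false unless the encoded labels can be interpolated (Example~\ref{ex:range}); we prove it in every case in which it is true. Theorem~2 is false without a restriction on the inner products of the means (Example~\ref{ex:means}). We prove an estimate for arbitrary means, and deduce the theorem for nearly orthogonal means, for simplex means, and for weak signals of any geometry. Theorem~\ref{thm:gmmerr} inherits this restriction and corrects a misprint (Section~\ref{sec:gmmerr}).

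\subsection{Related Work}

\paragraph{Multiclass equivalence}
The simplest earlier proof of the deterministic equivalence that we know is due to Lai and Muthukumar \cite[Theorem~3]{LM}. It avoids the reparameterization by using the mirror-descent dual of Ji and Telgarsky \cite{JT}, and it assumes an invertible Gram matrix. Our proof needs neither that framework nor invertibility. Its multipliers are those found in \cite{WMT}, and its identity is the textbook reason why the KKT conditions are sufficient. The saving comes from testing the interpolator directly in the primal problem. Certificates that match the signs of simplex labels also appear in \cite{TKVB}.

\paragraph{Support vectors in binary classification}
The binary sign condition comes from \cite{MNS,HMX}. It was verified for binary mixtures in \cite{WT,CGB,MNSh}. Our signal condition $p\gg n\mu\sqrt{\log n}$ has the same form as the one in \cite{CGB}. The proof of Theorem~\ref{thm:mlm} is the leave-one-out argument of \cite{HMX}, as adapted in \cite{WMT}, and is included only for completeness.

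\paragraph{Noise as regularization}
The principle that many weak directions act as a ridge penalty is familiar from regression \cite{BLLT,TB} and binary classification \cite{TCFB}. We use it as a spectral comparison between Gram matrices. Such a comparison alone controls individual coordinates poorly, and the symmetry step makes up for this. For the MLM, the reduction of the error to pairwise angles is from \cite{MNS,WMT}. The papers \cite{SAS,WS} treat bi-level covariates with a growing number of classes, which our MLM error bound does not address.

\subsection{Organization}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:equiv}--\ref{sec:benign} state the results, and Section~\ref{sec:proofs} proves them.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|b\|_A^2=b^TAb$. The symbol $\odot$ is the entrywise product. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $\kappa$ in Assumption~\ref{as:energy}. In a hypothesis, $A\ll B$ means $A\le B/C$ for a sufficiently large $C$. In a conclusion, it means that $A/B$ can be made smaller than any given constant by enlarging the constants in the hypotheses.

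\section{Problem setting}\label{sec:setting}

There are $n\ge2$ samples $(x_i,y_i)\in\R^p\times[k]$, with $k\ge2$. Let $X\in\R^{p\times n}$ have columns $x_i$, and let $Y\in\R^{k\times n}$ have columns $e_{y_i}$. For $c\in[k]$, put
\[
G=X^TX,\qquad a_c=e_c-\tfrac1k\one\in\R^k,\qquad z_c=Y^Ta_c,\qquad \beta_c=G^+z_c,
\]
where $G^+$ is the pseudoinverse. The \emph{simplex label} $z_{ci}$ is $1-1/k$ if $y_i=c$ and $-1/k$ otherwise.

\subsection{Data models}

Both models are parameterized by $M=[\mub_1,\dots,\mub_k]\in\R^{p\times k}$ and have i.i.d.\ samples. In the GMM, $\Pro(y=c)=\pi_c$ and $X=MY+Q$, where $Q$ is a standard Gaussian matrix independent of $Y$. In the MLM, $x\sim\mathcal N(0,\Sigma)$ and $\Pro(y=c\mid x)$ is proportional to $\exp(\mub_c^Tx)$.

\subsection{Classification algorithms}

A matrix $W=[w_1,\dots,w_k]^T$ predicts $\arg\max_c w_c^Tx$. Its test error is $\Pro_e$, and its error on class $c$ is $\Pro_{e|c}$. The multiclass SVM $\Wsvm$ minimizes $\|W\|_F$ subject to
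\begin{equation}\label{eq:svm}
m_{ci}(W):=(w_{y_i}-w_c)^Tx_i\ge1\qquad\text{for all } i\in[n],\ c\ne y_i .
\end{equation}
The MNI classifier is $\Wmni=YG^+X^T$.

\section{Equivalence of solutions}\label{sec:equiv}

\subsection{The deterministic condition}

\begin{theorem}\label{thm:det}
Suppose that each $z_c$ lies in the range of $X^T$, as is automatic when $G$ is invertible, and that
\begin{equation}\label{eq:sign}
z_c\odot G^+z_c>0\qquad\text{for all }c\in[k].
\end{equation}
Then $\Wsvm$ has rows $\hat w_c=X\beta_c$. In particular, $X^T\hat w_c=z_c$ for every $c$, every constraint in \eqref{eq:svm} is active, and $\Wsvm$ and $\Wmni$ make the same predictions. Moreover, $\hat w_c$ solves the simplex one-vs-all problem, which minimizes $\|w\|$ subject to $z_c\odot(X^Tw-z_c)\ge0$.
\end{theorem}

The range hypothesis is not stated in \cite{WMT}. It loses nothing, since the conclusion $X^T\hat w_c=z_c$ implies it. It also cannot be dropped.

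\begin{example}\label{ex:range}
Let $k=n=2$, $(x_1,y_1)=(e_1,1)$ and $(x_2,y_2)=(-2e_1,2)$. These data are separable. We have $z_1=-z_2=(\frac12,-\frac12)$ and $G^+z_1=\frac3{50}(1,-2)$, so \eqref{eq:sign} holds. But the second margin is always twice the first, so the constraints cannot both be active.
\end{example}

The singular case used in \cite{WMT} is covered. Under neural collapse the classes are balanced, $X=MY$, and $M^TM$ is a positive multiple of $I-\one\one^T/k$. Then $Gz_c$ is a positive multiple of $z_c$, which gives both hypotheses.

\subsection{Connection to effective overparameterization}

\subsubsection{Gaussian mixture model}

\begin{assumption}[Comparable energies and priors]\label{as:energy}
For some $\mu>0$ and a constant $\kappa\ge1$, every class satisfies $\mu/\kappa\le\|\mub_c\|\le\kappa\mu$ and $1/(\kappa k)\le\pi_c\le\kappa/k$.
\end{assumption}

Set $\ell=\mu^2+kp/n$. This is the order of the squared norm of an empirical class mean.

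\begin{assumption}[Geometry of the means]\label{as:geom}
Either \textup{(a)} $|\mub_c^T\mub_j|\ll\ell/k$ for all $c\ne j$, or \textup{(b)} the means form a simplex equiangular tight frame: $M^TM=\alpha(I-\one\one^T/k)$ for some $\alpha>0$.
\end{assumption}

Case (a) includes orthogonal means, means with mutual coherence $\ll1/k$, and arbitrary means with $\mu^2\ll p/n$.

\begin{theorem}\label{thm:gmm}
In the GMM, suppose that Assumptions~\ref{as:energy} and~\ref{as:geom} hold and that
\begin{equation}\label{eq:dim}
p\gg k^2n+kn\log n+n\mu\sqrt{\log n}.
\end{equation}
Then $G$ is invertible and \eqref{eq:sign} holds with probability at least $1-C/n-Cke^{-n/(Ck^2)}$.
\end{theorem}

The conditions $p\gg k^3n\log(kn)$ and $p\gg k^{3/2}n^{3/2}\mu$ of \cite{WMT} imply \eqref{eq:dim}. The authors conjectured that $k^3$ could be lowered to $k^2$ and that a factor $\sqrt n$ could be removed. Theorem~\ref{thm:gmm} confirms the first conjecture, and the second up to a factor $\sqrt{\log n}$.

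The theorem comes from a reduction to a $k\times k$ linear system, valid for \emph{any} means. Let $n_c$ be the size of class $c$, and define
\[
D=YY^T=\operatorname{diag}(n_c),\qquad H=M^TM+pD^{-1},\qquad h_c=H^{-1}a_c,\qquad \rho=\max_c\|a_c\|_{H^{-1}}.
\]
Given the labels, $H$ is the expected Gram matrix of the empirical class means.

\begin{proposition}\label{prop:reduce}
In the GMM with arbitrary means, let $n\ge2k$ and $p\gg n$. Condition on labels with $n_c\asymp n/k$ for all $c$. With probability at least $1-C/n$, the matrix $G$ is invertible and, for all $c$ and $i$,
\begin{equation}\label{eq:reduce}
\big|n_{y_i}\beta_{ci}-h_{c,y_i}\big|\lesssim\rho^2\sqrt{\frac np}+\rho\,\frac{n\sqrt{\log n}}{kp}.
\end{equation}
\end{proposition}

Theorem~2 of \cite{WMT} is printed without any condition on the geometry. Its recursion, however, treats $(Q+\mub_1e_1^TY)^T\mub_2$ as $Q^T\mub_2$, which presumes orthogonal means. The next example shows that some condition is necessary, and that the order $1/k$ in Assumption~\ref{as:geom}(a) cannot be improved.

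\begin{example}\label{ex:means}
Fix $k\ge4$ and $2/(k-1)<\gamma<1$. Take equal priors, $p=n^3$ and $\|\mub_c\|^2=\mu^2=kp/n$. Let $\mub_1^T\mub_2=-\gamma\mu^2$, with all other pairs orthogonal. The hypotheses of \cite[Theorem~2]{WMT} hold for large $n$. In probability,
\[
H/\mu^2\to2I-\gamma(e_1e_2^T+e_2e_1^T),\qquad\text{so}\qquad
\mu^2h_{1,2}\to\frac{\gamma(k-1)-2}{k(4-\gamma^2)}>0 .
\]
Here $\rho\lesssim1/\mu$, so the right side of \eqref{eq:reduce} is $o(\mu^{-2})$. With probability tending to one, every sample $i$ of class $2$ therefore has $\beta_{1i}>0>z_{1i}$, and \eqref{eq:sign} fails.
\end{example}

\subsubsection{Multinomial logistic model}

\begin{theorem}\label{thm:mlm}
In the MLM, suppose that $d_\infty:=\tr\Sigma/\|\Sigma\|\gg k^2n\log(kn)$. Then $G$ is invertible and \eqref{eq:sign} holds with probability at least $1-C/n$.
\end{theorem}

\section{Generalization bounds}

\subsection{Gaussian mixture model}\label{sec:gmmerr}

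\begin{theorem}\label{thm:gmmerr}
Assume the hypotheses of Theorem~\ref{thm:gmm} and $\mu\gg1$. In case \textup{(a)}, assume also that $|\mub_c^T\mub_j|\ll\mu^2$ for $c\neq j$. With probability at least $1-C/n-Cke^{-n/(Ck^2)}$, both $\Wsvm$ and $\Wmni$ satisfy
\[
\Pro_e\le\max_c\Pro_{e|c}\le(k-1)\exp\Big(-\frac{\mu^4}{C(\mu^2+kp/n)}\Big).
\]
\end{theorem}

This implies the bound derived in Appendix~C of \cite{WMT} for Theorems~4 and~6 of that paper. Their statements print the denominator as $1+kp/(n\mu^2)$. This is a misprint, since for large $\mu$ it would put the error below the Bayes error.

For fixed $k$, which is the focus of \cite{WMT}, case (a) allows any sufficiently small constant coherence. We do not claim the bound for strong signals with a coherence that stays constant as $k$ grows. Example~\ref{ex:means} shows that condition \eqref{eq:sign}, on which \cite{WMT} relies, can fail in that regime.

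\subsection{Multinomial logistic model}

\begin{assumption}[Bi-level ensemble with orthogonal signals, as in \cite{WMT}]\label{as:bilevel}
Fix $k$, $m>1$, $0\le r<1$ and $1-r<q<m-r$. Let $p=n^m$ and $s=n^r\ge k$, and let
\[
\Sigma=\operatorname{diag}(\lambda_HI_s,\lambda_LI_{p-s}),\qquad
\lambda_H=\frac{n^{-q}p}{s},\qquad\lambda_L=\frac{(1-n^{-q})p}{p-s},\qquad
\mub_c=\frac{e_c}{\sqrt{\lambda_H}} .
\]
\end{assumption}

\begin{theorem}\label{thm:mlmerr}
In the MLM under Assumption~\ref{as:bilevel}, there is $C_k$ depending only on $k$ such that, for large $n$ and with probability at least $1-C_k/n$, both $\Wsvm$ and $\Wmni$ satisfy
\[
\Pro_e-\Pro_{e,\mathrm{Bayes}}\le C_k\Big(n^{-(1-r)/2}\sqrt{\log n}+n^{q+r-1-(m-1)/2}\Big).
\]
\end{theorem}

The bound in \cite[Theorem~5]{WMT} can be written as $\frac{k^2}{\pi}\arctan(C_k'n^{-\nu}\sqrt{\log n})$, where
\[
\nu=\min\{(1-r)/2,\ (m-1)/2+1-q-r,\ 1/4\}.
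\]
It follows from Theorem~\ref{thm:mlmerr} because $\arctan t\ge\frac\pi4\min\{t,1\}$. The cap $1/4$ is not needed.

\section{Conditions for benign overfitting}\label{sec:benign}

Let $k$ be fixed. The GMM bound tends to zero when $n\mu^4/p\to\infty$. The MLM bound tends to zero when $q<1-r+(m-1)/2$. Under the hypotheses of the respective theorems, these are therefore sufficient conditions for benign overfitting with either loss.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:det}}

Let $\widehat W$ have rows $\hat w_c=X\beta_c$. The range hypothesis gives $X^T\hat w_c=GG^+z_c=z_c$, so $m_{ci}(\widehat W)=1$ for all $c\ne y_i$. Since $\sum_cz_c=0$, also $\sum_c\beta_c=0$. Hence every $V=[v_1,\dots,v_k]^T$ satisfies
\[
\langle\widehat W,V\rangle=\sum_{i,c}\beta_{ci}\,v_c^Tx_i=\sum_{i,c}\beta_{ci}\,(v_c-v_{y_i})^Tx_i=\sum_i\sum_{c\ne y_i}(-\beta_{ci})\,m_{ci}(V).
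\]
Taking $V=W-\widehat W$ gives
\[
\|W\|_F^2=\|\widehat W\|_F^2+\|W-\widehat W\|_F^2+2\sum_i\sum_{c\ne y_i}(-\beta_{ci})\big(m_{ci}(W)-1\big).
\]
By \eqref{eq:sign}, $-\beta_{ci}>0$ for $c\ne y_i$. The last sum is thus nonnegative for feasible $W$, and $\widehat W$ is the unique minimizer.

The rows of $\Wmni$ are the $\hat w_c$ shifted by the common vector $XG^+\one/k$, so the predictions agree. Finally, a feasible $w$ for the one-vs-all problem has $\hat w_c^T(w-\hat w_c)=\beta_c^T(X^Tw-z_c)\ge0$, so $\|w\|\ge\|\hat w_c\|$. \qed

\subsection{Two standard lemmas}

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a standard Gaussian matrix with $d$ columns, let $\Lambda\succeq0$, and let $t>0$. With probability at least $1-2e^{-t}$,
\[
\|\Gamma^T\Lambda\Gamma-(\tr\Lambda)I\|\lesssim\|\Lambda\|_F\sqrt{d+t}+\|\Lambda\|(d+t).
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the vector $g=\Gamma v$ is standard Gaussian. The chi-square tail bound \cite[Lemma~1]{LaM} gives $|g^T\Lambda g-\tr\Lambda|\le2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x$ with probability at least $1-2e^{-x}$. Take $x=t+d\log9$ and a union bound over a $\frac14$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.
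\end{proof}

\begin{lemma}\label{lem:perturb}
Let $G_0\succ0$, and suppose $|b^T(G-G_0)b|\le\varepsilon\|b\|_{G_0}^2$ for all $b$, where $\varepsilon\le\frac12$. Then $G\succeq G_0/2$, and for every $u$,
\[
\|G^{-1}u-G_0^{-1}u\|_{G_0}\le2\varepsilon\|G_0^{-1}u\|_{G_0}.
\]
\end{lemma}

\begin{proof}
Write $G=G_0^{1/2}(I+E)G_0^{1/2}$ with $\|E\|\le\varepsilon$, and use $\|(I+E)^{-1}-I\|\le2\varepsilon$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:reduce} and Theorem~\ref{thm:gmm}}\label{sec:proofgmm}

\noindent\textbf{Argument sketch.} If $G$ is replaced by its expectation, $\beta_c$ becomes constant on each class. Lemma~\ref{lem:perturb} bounds the resulting error in norm, which controls its class averages. The rest of the error points in a uniformly random direction, so no coordinate of it is large. Steps 1 and 2 prove the proposition, and Step 3 solves the $k\times k$ system.

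\medskip
\noindent\textbf{Step 1: Comparison with the expected Gram matrix.} Condition on the labels and let
\[
G_0=\E G=Y^TM^TMY+pI.
\]
Choose $U\in\R^{p\times k}$ with orthonormal columns whose span contains the means. Apply Lemma~\ref{lem:gauss} to $Q$ and to $U^TQ$, with $\Lambda=I$ and $t=n$. With probability at least $1-4e^{-n}$, we get $\|Q^TQ-pI\|\lesssim\sqrt{np}$ and $\|U^TQ\|\lesssim\sqrt n$. Then, for all $b$,
\[
|b^T(G-G_0)b|\lesssim\sqrt n\,\|MYb\|\,\|b\|+\sqrt{np}\,\|b\|^2\lesssim\sqrt{n/p}\,\|b\|_{G_0}^2 .
\]
Since $G_0Y^TD^{-1}=Y^TH$, the vector $\beta_c^0:=G_0^{-1}z_c$ equals $Y^TD^{-1}h_c$. Thus $n_{y_i}\beta^0_{ci}=h_{c,y_i}$ and $\|\beta_c^0\|_{G_0}^2=a_c^Th_c\le\rho^2$. By Lemma~\ref{lem:perturb}, $G$ is invertible and the error $\delta_c=\beta_c-\beta_c^0$ satisfies
\begin{equation}\label{eq:energy}
\|\delta_c\|_{G_0}^2=\|Y\delta_c\|_H^2+p\|\delta_c^\perp\|^2\lesssim\rho^2n/p .
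\end{equation}
Here $\delta_c=Y^TD^{-1}Y\delta_c+\delta_c^\perp$ is the orthogonal decomposition with $\delta_c^\perp\in\ker Y$. For a sample $i$ of class $j$, it reads
\begin{equation}\label{eq:split}
n_j\beta_{ci}-h_{c,j}=(Y\delta_c)_j+n_j\delta_{ci}^\perp .
\end{equation}
We have $e_j=a_j+\one/k$ and $H^{-1}\preceq D/p$. Cauchy--Schwarz and \eqref{eq:energy} therefore bound the first term:
\[
|(Y\delta_c)_j|\le\|e_j\|_{H^{-1}}\|Y\delta_c\|_H\lesssim\Big(\rho+\frac1k\sqrt{\frac np}\Big)\rho\sqrt{\frac np}.
\]

\noindent\textbf{Step 2: Rotational symmetry.} Let $O$ be an orthogonal map of $\R^n$ that fixes the range of $Y^T$ pointwise. Then $XO=MY+QO$ has the same law as $X$. Replacing $X$ by $XO$ replaces $G$ by $O^TGO$. As $O$ fixes $z_c$ and $\beta_c^0$, it replaces $\delta_c$ by $O^T\delta_c$.

It follows that $\delta_c^\perp=\|\delta_c^\perp\|\,\theta_c$, with $\theta_c$ uniform on the unit sphere of $\ker Y$. This space has dimension $n-k\ge n/2$. The spherical cap bound \cite[Lemma~2.2]{Ball} gives $\Pro(|\theta_{ci}|>t)\le2e^{-(n-k)t^2/2}$. By a union bound, all $|\theta_{ci}|$ are at most $\sqrt{12\log(n)/n}$ with probability at least $1-2/n$. Intersecting this event with \eqref{eq:energy} bounds the second term of \eqref{eq:split}:
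\[
n_j|\delta_{ci}^\perp|\lesssim\frac nk\cdot\frac{\rho\sqrt n}{p}\cdot\sqrt{\frac{\log n}{n}}=\rho\,\frac{n\sqrt{\log n}}{kp}.
\]
This proves Proposition~\ref{prop:reduce}.

\medskip
\noindent\textbf{Step 3: The $k\times k$ system.} Under Assumptions~\ref{as:energy} and~\ref{as:geom}, we claim that
\begin{equation}\label{eq:h}
h_{c,j}/a_{c,j}\asymp1/\ell\qquad\text{for all }c,j.
\end{equation}
In particular, these ratios are positive.

In case (a), $H_{jj}\asymp\ell$, and the off-diagonal entries of $H$ have size at most $\eta\ell/k$ with $\eta\ll1$. Row $j$ of $Hh_c=a_c$ gives
\[
|H_{jj}h_{c,j}-a_{c,j}|\le\eta\ell\|h_c\|_1/k .
\]
Summing over $j$ yields $\ell\|h_c\|_1\lesssim2+\eta\ell\|h_c\|_1$, so $\ell\|h_c\|_1\lesssim1$. The right side of the display is then at most $1/(2k)\le|a_{c,j}|/2$, which proves \eqref{eq:h}.

In case (b), put $d_j=p/n_j$, so that $\alpha+d_j\asymp\ell$. Row $j$ now reads
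\[
(\alpha+d_j)h_{c,j}=\mathbb I[j=c]-\zeta,
\]
with $\zeta$ independent of $j$. Multiplying $Hh_c=a_c$ by $\one^T$ gives $\sum_jd_jh_{c,j}=0$. Hence $\zeta=\omega_c/\sum_j\omega_j$, where the positive weights $\omega_j=d_j/(\alpha+d_j)$ are comparable to each other. So $\zeta\asymp1/k$ and $1-\zeta\asymp1$, which proves \eqref{eq:h}.

\medskip
\noindent\textbf{Completing the proof of Theorem~\ref{thm:gmm}.} We may assume $n\ge2k^2$, since otherwise the probability bound is vacuous. By Hoeffding's inequality, all $n_c\asymp n/k$ with probability at least $1-2ke^{-n/(Ck^2)}$. By \eqref{eq:h}, $\rho^2=\max_ca_c^Th_c\lesssim1/\ell$. Proposition~\ref{prop:reduce} and \eqref{eq:dim} now give
\begin{equation}\label{eq:small}
k\ell\,\big|n_{y_i}\beta_{ci}-h_{c,y_i}\big|\lesssim k\sqrt{\frac np}+\frac{n\mu\sqrt{\log n}}{p}+\sqrt{\frac{kn\log n}{p}}\ll1 .
\end{equation}
By \eqref{eq:h}, $k\ell|h_{c,y_i}|\gtrsim1$, and $h_{c,y_i}$ has the sign of $a_{c,y_i}=z_{ci}$. So $\beta_{ci}$ has that sign too. \qed

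\subsection{Proof of Theorem~\ref{thm:mlm}}

Since $\|\Sigma\|_F^2\le\|\Sigma\|\tr\Sigma$, Lemma~\ref{lem:gauss} gives $G\succeq\frac12(\tr\Sigma)I$ with probability at least $1-2e^{-n}$. Let $w^{ci}$ be the minimum-norm least-squares fit to $z_c$ on the samples other than $i$. On the event above, $\|w^{ci}\|_\Sigma^2\le2n/d_\infty$, and block inversion gives
\[
\beta_{ci}=(G^{-1})_{ii}\,(z_{ci}-x_i^Tw^{ci}).
\]
The vector $w^{ci}$ is independent of $x_i$. By Gaussian tails, $|x_i^Tw^{ci}|\le2\sqrt{\log(kn)}\,\|w^{ci}\|_\Sigma$ for all $c,i$ with probability at least $1-2/n$. On both events $|x_i^Tw^{ci}|<1/k\le|z_{ci}|$, which gives \eqref{eq:sign}. \qed

\subsection{Proof of Theorem~\ref{thm:gmmerr}}

We keep the notation and events of Section~\ref{sec:proofgmm}. For $c\ne j$, both classifiers have $w:=w_c-w_j=X(\beta_c-\beta_j)$. Since $\|X\beta_c\|^2=z_c^TG^{-1}z_c\le2\rho^2$, we have $\|w\|^2\lesssim1/\ell$. With $K=M^TM$, write
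\[
\mub_c^Tw=e_c^TK(h_c-h_j)+e_c^TKY(\delta_c-\delta_j)+\mub_c^TQ(\beta_c-\beta_j).
\]

The first term is $\gtrsim\mu^2/\ell$ by \eqref{eq:h}. In case (a), the diagonal entry contributes $K_{cc}(h_{c,c}-h_{j,c})\gtrsim\mu^2/\ell$. The other entries contribute $\ll\mu^2/\ell$ in absolute value, because $\|h_c-h_j\|_1\lesssim1/\ell$. In case (b), the term equals $\alpha a_c^TH^{-1}(e_c-e_j)=\alpha(h_{c,c}-h_{c,j})$.

The second term has size $\ll\mu^2/\ell$. Indeed, averaging \eqref{eq:small} over each class gives $\|Y\delta_c\|_\infty\ll1/(k\ell)$.

For the third term, note that $\|\beta_j^0\|\le\rho/\sqrt p$, $\|\delta_j\|\lesssim\rho\sqrt n/p$ and $\|Q^T\mub_c\|\lesssim\mu\sqrt n$. Given the labels, $\mub_c^TQ\beta_j^0$ is a centered Gaussian with standard deviation $\|\mub_c\|\|\beta_j^0\|$. Outside a further event of probability $C/n$, all $k^2$ pairs $(c,j)$ therefore satisfy
\[
\frac{\ell}{\mu^2}\,|\mub_c^TQ\beta_j|\lesssim\frac{\sqrt\ell}{\mu}\Big(\sqrt{\frac{\log n}{p}}+\frac np\Big)
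\le\sqrt{\frac{\log n}{p}}+\frac np+\frac1\mu\Big(\sqrt{\frac{k\log n}{n}}+\sqrt{\frac{kn}{p}}\Big)\ll1 .
\]
The last step uses $n\ge2k^2$, $\mu\gg1$ and \eqref{eq:dim}.

Thus $\mub_c^Tw\gtrsim\mu^2/\ell$. A test point $x$ of class $c$ has $w^Tx\sim\mathcal N(\mub_c^Tw,\|w\|^2)$, so $\Pro(w^Tx\le0)\le\exp(-\mu^4/(C\ell))$. Sum over $j\ne c$. \qed

\subsection{Proof of Theorem~\ref{thm:mlmerr}}

Here $d_\infty=n^{q+r}$ with $q+r>1$. By Theorems~\ref{thm:det} and~\ref{thm:mlm}, it suffices to treat $\Wmni$. For $c\ne j$, put $u=z_c-z_j$ and $w=w_c-w_j=XG^{-1}u$.

The classifier agrees with the Bayes rule unless they order some pair $c,j$ differently. For a Gaussian test point this has probability $\phi_{cj}/\pi$, where $\phi_{cj}$ is the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}(\mub_c-\mub_j)=e_c-e_j$. The excess error is thus at most $\sum_{c<j}\phi_{cj}/\pi$.

\medskip
\noindent\textbf{Step 1: Comparison with ridge regression.} Split $X$ into its first $s$ rows $\sqrt{\lambda_H}F$ and its remaining rows $\sqrt{\lambda_L}N$, so that $F$ and $N$ are standard Gaussian. Set
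\[
\tau=\lambda_L(p-s)\asymp p,\qquad\sigma=n\lambda_H/\tau\asymp n^{1-q-r},\qquad\xi=\sqrt{s\log(n)/n}.
\]
For large $n$ we have $\sigma,\xi\le1$ and $\lambda_L\asymp1$. By Lemma~\ref{lem:gauss}, with probability at least $1-C/n$,
\[
\|\lambda_LN^TN-\tau I\|\lesssim\sqrt{np},\qquad\|FF^T/n-I\|\lesssim\xi .
\]
Apply Lemma~\ref{lem:perturb} with $G_0=\lambda_HF^TF+\tau I$ and $\varepsilon\lesssim\sqrt{n/p}$. As $\|u\|\le\sqrt n$, it gives $\|G^{-1}u\|\le2\sqrt n/\tau$ and $\|G^{-1}u-G_0^{-1}u\|\le2\varepsilon\sqrt n/\tau$. Using $\|F\|\lesssim\sqrt n$ and $\|N\|\lesssim\sqrt p$, we obtain, with errors in Euclidean norm,
\[
\Sigma^{1/2}w=\begin{bmatrix}\lambda_HFG^{-1}u\\ \lambda_LNG^{-1}u\end{bmatrix}
=\begin{bmatrix}\lambda_HFG_0^{-1}u\\ 0\end{bmatrix}+O\Big(\sqrt{\frac np}\Big),
\qquad
\lambda_HFG_0^{-1}u=\sigma\Big(I+\sigma\frac{FF^T}{n}\Big)^{-1}\frac{Fu}{n}.
\]

\noindent\textbf{Step 2: An average of independent vectors.} The vector $Fu/n$ is the average of the i.i.d.\ vectors $u_if_i$, where $f_i$ is column $i$ of $F$. Their mean is $\E[(P_c-P_j)g]$, where $g\sim\mathcal N(0,I_s)$ and $P_c=e^{g_c}/\sum_{l\le k}e^{g_l}$. Exchanging $g_c$ and $g_j$ shows that this mean is $\gamma_k(e_c-e_j)$, with
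\[
\gamma_k=\tfrac12\E[(P_c-P_j)(g_c-g_j)]\in(0,1).
\]
Since $|u_i|\le1$, each coordinate of $u_if_i$ is sub-Gaussian with an absolute constant. Hoeffding's inequality and a union bound over coordinates give $Fu/n=\gamma_k(e_c-e_j)+O(\xi)$ with probability at least $1-C/n$. Therefore
\[
\Sigma^{1/2}w=\frac{\sigma\gamma_k}{1+\sigma}(e_c-e_j)+O\big(\sigma\xi+\sqrt{n/p}\big).
\]
The angle between $v$ and $v+v'$ is at most $\pi\|v'\|/\|v\|$. Hence $\phi_{cj}\le C_k(\xi+\sigma^{-1}\sqrt{n/p})$, and summing over pairs completes the proof. \qed

\section{Conclusion and future work}

The equivalence of the multiclass SVM and interpolation rests on one identity, and its verification for Gaussian mixtures rests on one spectral comparison and one symmetry. The symmetry uses Gaussian noise in an essential way, so other noise distributions would need a substitute for it. We also leave open whether the term $k^2n$ in \eqref{eq:dim} can be removed.

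\end{document}
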